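# The Worst-Case Gap of the Structured Singular Value Upper Bound with Repeated Complex Full-Block Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the D-scale upper bound can exceed the structured singular value (SSV) when complex full-blocks are repeated. For a single block repeated twice, the ratio is at most $\sqrt3$ for every matrix, and this constant is attained for blocks of size three or more. For a block of size at least two repeated three or more times, the SSV can be zero while the upper bound is positive. For matrices of rank two, the ratio is at most $2\sqrt3$ under every complex block structure. We also classify the complex block structures with a finite worst-case ratio: they have at most one repeated block, which is either a scalar or is repeated exactly twice. The key step is a determinant sign argument that compares a matrix with its adjoint. As an application, we consider the linearized model of a parallel incompressible shear flow with constant viscosity. Its block is repeated three times, yet the factor $\sqrt3$ still holds, without any low-rank approximation.

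## 1. Introduction

This paper concerns the accuracy of the standard convex upper bound $\nu$ on the structured singular value (SSV) $\mu$. With $S$ repeated complex scalars and $F$ non-repeated complex full-blocks, $\nu=\mu$ for all matrices exactly when $2S+F\le3$ [1, 2]. Equality also holds for rank-one matrices with these blocks [3], and for real matrices with five non-repeated complex full-blocks [4]. For non-repeated scalars, the worst-case ratio $\nu/\mu$ is finite in each dimension [5] but unbounded as the dimension grows [6].

Repeated full-blocks fall outside these results. They model the convective nonlinearity in fluid flows [7, 8]. Mushtaq, Seiler and Hemati [9] solved the rank-one problem for such blocks and applied the solution to a rank-one approximation of a channel flow. At higher rank, the available method is to compute upper and lower bounds and compare them [8]. To our knowledge, no a priori guarantee on $\nu/\mu$ has been given.

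We determine exactly which complex block structures admit such a guarantee. The results are as follows.

1. For one full-block of size at least three repeated $r$ times, the worst-case ratio is $1$ for $r=1$, is $\sqrt3$ for $r=2$, and is infinite for $r\ge3$ (Theorem 3.1).
2. Over all complex block structures, the worst-case ratio is $1$ at rank one, lies between $2$ and $2\sqrt3$ at rank two, and is infinite at rank three (Theorem 3.2).
3. For every complex block structure and every bound on the rank, we decide whether the worst-case ratio is one, finite or infinite (Theorems 3.2 and 3.3). For one scalar repeated $r$ times and a fixed number $F\ge2$ of non-repeated blocks, it has order $r/\log r$.
4. For the constant-viscosity parallel flow model of Section 4, $\nu\le\sqrt3\,\mu$ at every frequency and nonzero wavenumber pair where the model is nonsingular (Theorem 4.1).

A factor $\sqrt3$ also appears in [10]. There it compares two uncertainty models, whereas here it compares $\mu$ and $\nu$ for the same model.

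## 2. Background: Structured Singular Value and Its Upper Bound

Let $\|\cdot\|$ be the induced 2-norm and $\rho$ the spectral radius. Let $e_a$ be the standard basis vectors and $E_{ab}=e_ae_b^{\mathrm T}$. A *contraction* is a matrix of norm at most one. As in [9], a complex block structure is a set

$$
\mathbf\Delta=\{\mathrm{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_n}\otimes\Delta_n):\Delta_i\in\mathbb C^{k_i\times k_i}\}\subset\mathbb C^{m\times m}.
$$

Block $i$ is *repeated* if $r_i\ge2$. A *scaling* is an invertible matrix $D=\mathrm{diag}(D_i\otimes I_{k_i})$ with $D_i\in\mathbb C^{r_i\times r_i}$. Scalings commute with $\mathbf\Delta$. For $M\in\mathbb C^{m\times m}$, the SSV and its upper bound are [2, 8]

$$
\mu(M)=\max_{\Delta\in\mathbf\Delta,\ \|\Delta\|\le1}\rho(M\Delta),\qquad \nu(M)=\inf_D\|DMD^{-1}\|.
$$

The *gap* $\gamma_q(\mathbf\Delta)$ is the smallest $c$ such that $\nu(M)\le c\,\mu(M)$ for all $M$ of rank at most $q$. It is $\infty$ if no such $c$ exists. We write $\gamma(\mathbf\Delta)$ when the rank is unrestricted.

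Let $\mathbf\Delta^{(N)}$ consist of the matrices $\sum_{a,b=1}^N\Delta_{ab}\otimes E_{ab}$ with $\Delta_{ab}\in\mathbf\Delta$. This is the structure with repetitions $r_i$ and block sizes $k_iN$. Let $\mu_N(M)$ be the SSV of $M\otimes I_N$ for $\mathbf\Delta^{(N)}$, so that $\mu_1=\mu$. Each $\mu_N$ is continuous, is invariant under scalings, and satisfies $\mu_N\le\nu$.

Partition $x\in\mathbb C^m$ into subvectors $x_{i,j}\in\mathbb C^{k_i}$, $j=1,\dots,r_i$. Define the linear block-trace map $\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_n)$ on $\mathbb C^{m\times m}$ by $[\Gamma_i(xx^{\mathrm H})]_{jl}=x_{i,l}^{\mathrm H}x_{i,j}$.

The next two lemmas adapt known tools to this setting. These are the dual description of $\mu$ and $\nu$ [2, 11], rank reduction as used in [4], and the lifting theorem of [12]. Related spectral radii are studied in [13]. We include proofs for completeness.

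**Lemma 2.1.** *Let $\beta>0$. Then $\mu_N(M)\ge\beta$ if and only if some nonzero $W\succeq0$ of rank at most $N$ satisfies*

$$
\Gamma(MWM^{\mathrm H})\succeq\beta^2\,\Gamma(W).\tag{1}
$$

*Proof.* After multiplying $\Delta$ by a scalar, $\mu_N(M)\ge\beta$ means that $\Delta y=\beta x$ for some contraction $\Delta\in\mathbf\Delta^{(N)}$ and some $x\ne0$, where $y=(M\otimes I_N)x$. For a given $x$, such a contraction exists exactly when

$$
\Big\|\sum_jc_jy_{i,j}\Big\|\ge\beta\Big\|\sum_jc_jx_{i,j}\Big\|\quad\text{for all }i\text{ and all }c\in\mathbb C^{r_i}.
$$

Write $x=\sum_ax_a\otimes e_a$ and $W=\sum_ax_ax_a^{\mathrm H}$. Then $\Gamma_i(W)$ and $\Gamma_i(MWM^{\mathrm H})$ are the transposed Gram matrices of the $x_{i,j}$ and the $y_{i,j}$. Hence the displayed condition is (1). ∎

**Lemma 2.2.** *Let $d=\sum_ir_i^2$.*

*(a) For every $M$ there is an $M_\star$ with $\|M_\star\|=\nu(M_\star)=\nu(M)$ and $\mu_N(M_\star)=\mu_N(M)$ for all $N$.*

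*(b) If $\|M\|=\nu(M)=1$, there is a $W\succeq0$ of trace one and rank at most $\sqrt d$, with range in $\mathcal V=\ker(I-M^{\mathrm H}M)$, such that $\Gamma(MWM^{\mathrm H})=\Gamma(W)$.*

*(c) $\nu(M)=\mu_N(M)$ for all $N\ge\lfloor\sqrt d\rfloor$.*

*Proof.* (a) Let $M_\star$ be a limit point of scaled copies of $M$ whose norms tend to $\nu(M)$. Every scaled copy of $M_\star$ is also a limit of scaled copies of $M$, so it has norm at least $\nu(M)$. Continuity gives the claim about $\mu_N$.

(b) Let $W$ range over the positive semidefinite matrices of trace one with range in $\mathcal V$. The values $\Gamma(MWM^{\mathrm H}-W)$ form a compact convex set. Suppose this set misses zero. Separation gives a Hermitian $Z=\mathrm{diag}(Z_i\otimes I_{k_i})$ such that $M^{\mathrm H}ZM-Z$ is negative definite on $\mathcal V$. Since $M^{\mathrm H}M-I\preceq0$ has kernel $\mathcal V$, a Schur complement gives

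$$
M^{\mathrm H}(I+tZ)M\prec I+tZ
$$

for small $t>0$. The scaling $(I+tZ)^{1/2}$ then contradicts $\nu(M)=1$.

Thus a solution $W$ exists. Take one of least rank $p$. The identity $\mathrm{Tr}(MWM^{\mathrm H})=\mathrm{Tr}\,W$ is automatic, so $W$ is subject to at most $d$ independent real equations, including $\mathrm{Tr}\,W=1$. If $p^2>d$, a nonzero Hermitian matrix supported on the range of $W$ solves the homogeneous equations. Moving along it lowers the rank, which is a contradiction.

(c) If $\nu(M)>0$, normalize it to one and combine (a), (b) and Lemma 2.1. The case $\nu(M)=0$ follows from $\mu_N\le\nu$. ∎

If $M=YX^{\mathrm H}$ with $X,Y\in\mathbb C^{m\times q}$, set $\Phi(\Delta)=X^{\mathrm H}\Delta Y$. Then

$$
\mu_N(M)=\max\ \rho\Big(\sum_{a,b}\Phi(\Delta_{ab})\otimes E_{ab}\Big),\tag{2}
$$

where the maximum is over contractions $\sum\Delta_{ab}\otimes E_{ab}\in\mathbf\Delta^{(N)}$. This lets us specify examples by matrix pencils.

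**Lemma 2.3.** *Let $C_{i,j}\in\mathbb C^{q\times q}$ be given, with $\mathrm{rank}\,[C_{i,1}\ \cdots\ C_{i,k_i}]\le r_i$ for each $i$. There is an $M$ of rank at most $q$ such that, for every $N$,*

$$
\mu_N(M)=\max\Big\{\rho\Big(\sum_{i,j}C_{i,j}\otimes T_{i,j}\Big):T_{i,j}\in\mathbb C^{N\times N},\ \sum_jT_{i,j}T_{i,j}^{\mathrm H}\preceq I\ \text{for all }i\Big\}.
$$

*Proof.* Factor $C_{i,j}=L_iJ_{i,j}$ with $L_i\in\mathbb C^{q\times r_i}$. Let the $i$th block rows of $X$ and $Y$ be $L_i^{\mathrm H}\otimes e_1$ and $\sum_jJ_{i,j}\otimes e_j$. Then $\Phi(\Delta)=\sum z_{i,j}C_{i,j}$, where $(z_{i,j})_j$ is the first row of $\Delta_i$. The first block row of a contraction is an arbitrary block row of norm at most one, so (2) gives the result. ∎

We say that this $M$ *realizes* the pencil $\sum z_{i,j}C_{i,j}$. Scalar values of the variables give $\mu(M)$, and matrix values give lower bounds on $\nu(M)$.

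## 3. The Gap for Repeated Complex Full-Blocks (Main Results)

### 3.1 A Single Repeated Block

Define the Pauli matrices and, for $\eta\in\mathbb R^3$, the matrix $\Pi(\eta)$:

$$
P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad P_2=\begin{bmatrix}0&-\mathrm i\\\mathrm i&0\end{bmatrix},\quad P_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad \Pi(\eta)=\tfrac12\Big(I+\sum_j\eta_jP_j\Big).
$$

Every Hermitian $2\times2$ matrix of trace one has the form $\Pi(\eta)$, with eigenvalues $(1\pm\|\eta\|)/2$. For every rotation $O\in SO(3)$ there is a unitary $U$ with $U\Pi(\eta)U^{\mathrm H}=\Pi(O\eta)$.

The following trace inequality is familiar in quantum information. Its lower bound is the limit on the accuracy of a universal NOT gate [14].

**Lemma 3.1.** *Let $n=1$, $r_1=2$ and $k_1=k$. Let $X\in\mathbb C^{2k\times2}$ satisfy $X^{\mathrm H}X=I$. Then $\Gamma(X\Pi(\eta)X^{\mathrm H})=\Pi(A\eta+a)$ for some $A\in\mathbb R^{3\times3}$ and $a\in\mathbb R^3$, and*

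$$
-1\le\mathrm{Tr}(OA)\le3\quad\text{for all }O\in SO(3).
$$

*Proof.* Put $K_l=(I_2\otimes e_l^{\mathrm T})X$. Then $\Gamma(XZX^{\mathrm H})=\sum_lK_lZK_l^{\mathrm H}$ and $\sum_lK_l^{\mathrm H}K_l=I_2$. This map preserves Hermitian matrices and traces, which gives $A$ and $a$.

Let $U$ correspond to $O$, and consider the linear map $Z\mapsto\sum_l(UK_l)Z(UK_l)^{\mathrm H}$. Compute its trace in the basis $I,P_1,P_2,P_3$ and in the basis $E_{ab}$:

$$
1+\mathrm{Tr}(OA)=\sum_l|\mathrm{Tr}(UK_l)|^2.
$$

The right side is nonnegative. By Cauchy–Schwarz, it is at most $2\sum_l\mathrm{Tr}(K_l^{\mathrm H}K_l)=4$. ∎

**Theorem 3.1.** *Let $\mathbf\Delta=\{I_r\otimes\Delta_1:\Delta_1\in\mathbb C^{k\times k}\}$.*

*(a) If $r=2$, then every $M$ satisfies*

$$
\mu(M)\le\nu(M)\le\sqrt3\,\mu(M).
$$

*For $k\ge3$, the constant $\sqrt3$ is attained.*

*(b) If $r\ge3$ and $k\ge2$, some $M$ of rank at most three has $\mu(M)=0$ and $\nu(M)\ge1$.*

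*Proof.* There are three parts: (i) the inequality, (ii) its sharpness and (iii) the case $r\ge3$.

**(i)** By Lemma 2.2(a) and homogeneity, we may assume $\|M\|=\nu(M)=1$ and $\mu:=\mu(M)<1$. Here $d=4$, so Lemma 2.2(b) gives a $W$ of rank at most two. Rank one is excluded by Lemma 2.1.

Let the columns of $X$ be an orthonormal basis of the range of $W$, and set $Y=MX$. This range lies in $\mathcal V$, so

$$
Y^{\mathrm H}Y=I_2,\qquad M^{\mathrm H}Y=X.
$$

Apply Lemma 3.1 to $X$ and $Y$:

$$
\Gamma(X\Pi(\eta)X^{\mathrm H})=\Pi(A\eta+a),\qquad\Gamma(Y\Pi(\eta)Y^{\mathrm H})=\Pi(B\eta+b).
$$

Write $W=X\Pi(\eta_0)X^{\mathrm H}$, where $\|\eta_0\|<1$. Since $\Gamma(MWM^{\mathrm H})=\Gamma(W)\succeq0$, we have

$$
A\eta_0+a=B\eta_0+b,\qquad\|A\eta_0+a\|\le1.\tag{3}
$$

Fix $s\in(\mu^2,1]$. The inequality $\Pi(B\eta+b)\succeq s\,\Pi(A\eta+a)$ holds exactly on the convex set

$$
\mathcal K_s=\{\eta\in\mathbb R^3:\|(B-sA)\eta+b-sa\|\le1-s\}.
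$$

This set contains $\eta_0$ by (3). It contains no unit vector $\eta$. Otherwise the rank-one matrix $X\Pi(\eta)X^{\mathrm H}$ would give $\mu^2\ge s$ by Lemma 2.1. By convexity, $\mathcal K_s$ lies in the open unit ball.

Since $\mathcal K_s$ is nonempty and bounded, $B-sA$ is invertible. Thus $\mathcal K_s$ is an ellipsoid, or a point if $s=1$. Its longest semi-axis is $(1-s)/\sigma_{\min}(B-sA)$, and this must be less than one.

The same argument applies to $M^{\mathrm H}$ with $X$ and $Y$ exchanged. Indeed, $\mu(M^{\mathrm H})=\mu$, $M^{\mathrm H}Y=X$, and (3) is symmetric. Therefore

$$
\sigma_{\min}(B-sA)>1-s,\qquad\sigma_{\min}(A-sB)>1-s\qquad(\mu^2<s\le1).\tag{4}
$$

In particular, $\det(B-sA)$ and $\det(A-sB)$ have constant signs on this interval. The signs are opposite at $s=1$, because the matrices are $3\times3$. By symmetry, assume that $\det(B-sA)<0$ throughout.

Take a real singular value decomposition (SVD) $B-sA=U\Sigma V^{\mathrm T}$. Then $O=-VU^{\mathrm T}$ belongs to $SO(3)$. Lemma 3.1 and (4) give

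$$
-1-3s\le\mathrm{Tr}(OB)-s\,\mathrm{Tr}(OA)=-\mathrm{Tr}\,\Sigma<-3(1-s).
$$

Hence $s>1/3$. This holds for every $s\in(\mu^2,1]$, so $\mu^2\ge1/3$.

**(ii)** For $k\ge3$, let $M$ realize $z_1P_1+z_2P_2+z_3P_3$. The square of this pencil is $(z_1^2+z_2^2+z_3^2)I$, so $\mu(M)=1$. The substitution $T_j=P_j/\sqrt3$ is admissible in Lemma 2.3. The matrix $\sum_jP_j\otimes P_j$ has eigenvalue $-3$, with eigenvector $e_1\otimes e_2-e_2\otimes e_1$. Thus $\nu(M)\ge\sqrt3$.

**(iii)** We use a classical space of nilpotent matrices that cannot be triangularized (see, e.g., [15]). Let $M$ realize

$$
\begin{bmatrix}0&z_1&0\\z_2&0&z_1\\0&-z_2&0\end{bmatrix}.\tag{5}
$$

The characteristic polynomial of (5) is $\lambda^3$, so $\mu(M)=0$. Now substitute the $2\times2$ matrices $T_1=E_{12}$ and $T_2=E_{21}$, which satisfy $T_1T_1^{\mathrm H}+T_2T_2^{\mathrm H}=I$. The square of the resulting matrix has middle block row

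$$
\begin{bmatrix}0&T_2T_1-T_1T_2&0\end{bmatrix}=\begin{bmatrix}0&-P_3&0\end{bmatrix}.
$$

This square therefore has eigenvalues $\pm1$, and $\nu(M)\ge1$. ∎

**Remark 3.1.** Each coefficient of (5) has rank two. Hence (5) can also be realized with $z_1$ and $z_2$ in any two distinct repeated blocks. The same substitution again gives $\mu(M)=0$ and $\nu(M)\ge1$.

### 3.2 Matrices of Low Rank

Theorem 3.1 also controls rank-two matrices for every block structure.

**Theorem 3.2.** *Every complex block structure satisfies $\gamma_1(\mathbf\Delta)=1$. Moreover,*

$$
2\le\sup_{\mathbf\Delta}\gamma_2(\mathbf\Delta)\le2\sqrt3,\qquad\sup_{\mathbf\Delta}\gamma_3(\mathbf\Delta)=\infty.
$$

*Proof.* Let $M=YX^{\mathrm H}$ with $X,Y\in\mathbb C^{m\times q}$. By Lemma 2.2(c), for some $N\ge q$ a matrix in (2) has an eigenvalue of modulus $\nu(M)$. Its eigenvector lies in $\mathbb C^q\otimes\mathbb C^N$. After a unitary change of basis in $\mathbb C^N$, the eigenvector has the form $\sum_{a\le q}\xi_a\otimes e_a$. Deleting the indices $a,b>q$ preserves the eigenvalue and leaves a contraction. Thus $\nu(M)=\mu_q(M)$, which proves $\gamma_1=1$.

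Now let $q=2$. Choose a contraction $\hat\Delta=\sum_{a,b\le2}\Delta_{ab}\otimes E_{ab}$ attaining $\mu_2(M)$, and put $C_{ab}=\Phi(\Delta_{ab})$. For unit vectors $u,v\in\mathbb C^2$, the matrix

$$
\sum_{a,b}\bar u_av_b\Delta_{ab}=(I\otimes u^{\mathrm H})\hat\Delta(I\otimes v)
$$

is a contraction. For any $Z=[z_{ab}]\in\mathbb C^{2\times2}$, the SVD therefore gives

$$
\Big\|\sum_{a,b}z_{ab}\Delta_{ab}\Big\|\le\sigma_1(Z)+\sigma_2(Z)\le\sqrt2\Big(\sum_{a,b}|z_{ab}|^2\Big)^{1/2}.\tag{6}
$$

Let $M'$ realize the pencil $\sum z_{ab}C_{ab}$ for a single block with $r=2$ and $k=4$. By (6), $\mu(M')\le\sqrt2\,\mu(M)$. The admissible substitution $T_{ab}=E_{ab}/\sqrt2$ gives $\nu(M')\ge\nu(M)/\sqrt2$. By Theorem 3.1,

$$
\nu(M)\le\sqrt2\,\nu(M')\le\sqrt6\,\mu(M')\le2\sqrt3\,\mu(M).
$$

For the lower bound, take one block with $r=4$ and $k=2$. Let $X^{\mathrm H}=[E_{11}\ E_{12}\ E_{21}\ E_{22}]$, and let $Y$ be the column of the same four matrices. Then $\Phi(\Delta)=\Delta_1^{\mathrm T}$, so $\mu(M)=1$. In (2), the unitary block $\sum E_{ba}\otimes E_{ab}$ is mapped to $\sum E_{ab}\otimes E_{ab}$, which has eigenvalue $2$. Hence $\nu(M)\ge2$.

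The rank-three statement follows from Theorem 3.1(b). ∎

**Remark 3.2.** Since $\gamma_1=1$, the rank-one formula of [9] also gives the value of $\nu$. For repeated scalars and non-repeated full-blocks, this equality is in [3].

### 3.3 General Block Structures

We first reduce finiteness of the gap to an algebraic question.

**Lemma 3.2.** *Fix $r_1,\dots,r_n$. Suppose that $\mu(M)=0$ implies $\nu(M)=0$ for every choice of block sizes. Then $\gamma(\mathbf\Delta)$ has a finite bound that is independent of the block sizes.*

*Proof.* First fix the sizes. By Lemma 2.2(c), $\nu$ is continuous, so the set $\{M:\|M\|=\nu(M)=1\}$ is compact. The function $\mu$ is continuous and positive on this set. Lemma 2.2(a) gives $\gamma(\mathbf\Delta)<\infty$.

Now allow any sizes, and let $\nu(M)>0$ and $N=\lfloor\sqrt d\rfloor$. Choose $W=\sum_{a\le N}x_ax_a^{\mathrm H}\ne0$ satisfying (1) with $\beta=\nu(M)$. The subvectors of all $x_a$ and $Mx_a$ in block $i$ lie in a nonzero subspace of dimension at most $2r_iN$. Let the columns of $V_i$ be an orthonormal basis of this subspace. Set

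$$
V=\mathrm{diag}(I_{r_i}\otimes V_i),\qquad M'=V^{\mathrm H}MV.
$$

Since $\rho(M'\Delta')=\rho(MV\Delta'V^{\mathrm H})$, we have $\mu(M')\le\mu(M)$. The Gram matrices in (1) are unchanged when $(M,W)$ is replaced by $(M',V^{\mathrm H}WV)$. Hence $\nu(M')\ge\nu(M)$. Only finitely many structures can occur for $M'$, and each has a finite gap. ∎

**Lemma 3.3.** *Suppose there are $F$ blocks and none is repeated. If $\mu(G)=0$, then $G$ is strictly block triangular after reordering the blocks. Consequently, the gap is at most a constant $c_F$ that depends only on $F$.*

*Proof.* Choose generic vectors $u_i,v_i$, so that $g_{ij}=v_i^{\mathrm T}G_{ij}u_j$ is nonzero whenever $G_{ij}\ne0$. With $\Delta_i=z_iu_iv_i^{\mathrm T}$, we have $\det(I-G\Delta)=\det(I-g\,\mathrm{diag}(z))$. This polynomial has no zeros, so it is constant. Thus all principal minors of $g$ vanish.

A shortest cycle in the directed graph of $g$, counting loops as cycles, would give a nonzero principal minor. So the graph is acyclic, which gives the triangular form. Scalings then make $G$ arbitrarily small, and Lemma 3.2 applies. ∎

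Next, consider one repeated block, given the index $0$, together with non-repeated blocks $1,\dots,F$. Write $\Omega=I_r\otimes\Delta_0$, and partition $M=[M_{ij}]_{i,j=0}^F$. When $I-M_{00}\Omega$ is invertible, a Schur complement gives

$$
\det(I-M\Delta)=\det(I-M_{00}\Omega)\,\det\big(I-G(\Delta_0)\,\mathrm{diag}(\Delta_1,\dots,\Delta_F)\big),\tag{7}
$$

where

$$
G_{ij}(\Delta_0)=M_{ij}+M_{i0}\Omega(I-M_{00}\Omega)^{-1}M_{0j},\qquad1\le i,j\le F.
$$

The same identity applies to $M\otimes I_N$.

**Lemma 3.4.** *For one block repeated twice and $F$ non-repeated blocks, the gap is at most a constant that depends only on $F$.*

*Proof.* By Lemma 3.2, it suffices to assume $\mu(M)=0$ and prove $\nu(M)=0$. Setting $\Delta_1,\dots,\Delta_F$ to zero gives $\mu(M_{00})=0$. Hence $\nu(M_{00})=0$ by Theorem 3.1.

Write $M_{00}=\sum C_{ab}\otimes E_{ab}$ with $C_{ab}\in\mathbb C^{2\times2}$. Common similarities make all $C_{ab}$ arbitrarily small, so every matrix in their span is nilpotent. The determinant is a nondegenerate quadratic form on the three-dimensional space of traceless $2\times2$ matrices. It vanishes on this span, which therefore has dimension at most one. After a scaling, $M_{00}=E_{12}\otimes K$ for some $K$, possibly zero.

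Now $(M_{00}\Omega)^2=0$, so the first factor in (7) equals one, and

$$
G_{ij}(\Delta_0)=M_{ij}+M_{i0}(I_2\otimes\Delta_0)M_{0j}+L_i\Delta_0K\Delta_0J_j,\tag{8}
$$

with $L_i=M_{i0}(e_1\otimes I)$ and $J_j=(e_2^{\mathrm T}\otimes I)M_{0j}$. By (7), $\mu(G(\Delta_0))=0$ for every $\Delta_0$. Choose a $\Delta_0$ at which all polynomials $G_{ij}\not\equiv0$ are nonzero. Lemma 3.3 then gives an ordering in which $G_{ij}\equiv0$ for $i\ge j$.

For $i\ge j$, the three terms of (8) vanish separately, because their degrees differ. The constant and linear terms still vanish after tensoring with $I_N$. At $\Delta_0=uv^{\mathrm T}$, the quadratic term is $(L_iu)(v^{\mathrm T}Ku)(v^{\mathrm T}J_j)$. It vanishes identically only if one of $L_i,K,J_j$ is zero. So this term also vanishes after tensoring.

The matrix $G$ associated with $M\otimes I_N$ is therefore strictly block triangular. By (7), $\mu_N(M)=0$ for all $N$, and hence $\nu(M)=0$. ∎

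For a repeated scalar, we use von Neumann's inequality in its matrix-valued form [16]. If $G(z)=\sum_lG_lz^l$ is analytic near $|z|\le t$ and $\|T\|\le t$, then $\|\sum_lG_l\otimes T^l\|\le\max_{|z|\le t}\|G(z)\|$.

**Lemma 3.5.** *For one scalar repeated $r$ times and $F\ge1$ non-repeated blocks, the gap is at most a constant that depends only on $r$ and $F$. If $F\ge2$ and $r$ is sufficiently large in terms of $F$, then*

$$
\frac r{\log r}\le\gamma(\mathbf\Delta)\le\frac{4r}{\log r}.\tag{9}
$$

*Proof.* **(i) Upper bound.** Suppose $\mu(M)<1$. Then $\rho(M_{00})<1$, and (7) gives $\mu(G(z))<1$ for $|z|\le1$. A product of block norms around a cycle is invariant under scalings. By Lemma 3.3, every cycle of length $\ell$ satisfies

$$
\prod\|G_{ij}(z)\|\le\nu(G(z))^\ell\le c_F^\ell\qquad(|z|\le1).\tag{10}
$$

Fix $t\in(0,1)$. Put $\theta=(1+t)/(1-t)$ and $h_{ij}=\max_{|z|\le t}\|G_{ij}(z)\|$. For unit vectors $u,v$, the function $g=v^{\mathrm H}G_{ij}u$ has the form

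$$
g(z)=c\,\frac{\prod_l(z-\alpha_l)}{\prod_l(1-\lambda_lz)},\qquad|\lambda_l|<1,
$$

with at most $r$ factors in each product. For $|z|\le t$, Jensen's formula gives

$$
|g(z)|\le\theta^r|c|\prod_l\max(1,|\alpha_l|)=\theta^r\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|g(e^{\mathrm i\varphi})|\,d\varphi\Big).
$$

Thus $h_{ij}$ is at most $\theta^r$ times the geometric mean of $\|G_{ij}\|$ on the unit circle. By (10), every cycle product of $h=[h_{ij}]$ is at most $(c_F\theta^r)^\ell$. Closed walks split into cycles, so $\mathrm{Tr}(h^p)\le(Fc_F\theta^r)^p$ for all $p$. Hence $\rho(h)\le Fc_F\theta^r$.

Take $\Delta\in\mathbf\Delta^{(N)}$ with $\|\Delta\|\le t$, and apply (7) to $M\otimes I_N$. The first factor is nonzero. By von Neumann's inequality, the blocks of $G(\Delta_0)$ have norms at most $h_{ij}$. The second factor is therefore nonzero if $t\rho(h)<1$. By Lemma 2.2(c) and homogeneity,

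$$
tFc_F\theta^r<1\quad\Longrightarrow\quad\gamma(\mathbf\Delta)\le1/t.
$$

A small enough $t$ always meets this condition. For $t=(\log r)/(4r)$ we have $\theta^r=r^{1/2+o(1)}$, so this choice works for large $r$.

**(ii) Lower bound.** By padding with zeros, it suffices to treat two non-repeated scalars $\delta_1,\delta_2$. Let $p=\lfloor r/2\rfloor$, and define

$$
g(z)=\Big(\frac{1+z}{1-z}\Big)^p,\qquad G(z)=\begin{bmatrix}0&g(z)\\1/g(z)&0\end{bmatrix}.
$$

Realize $g$ and $1/g$ by cascades of $p$ first-order factors each. This gives an $M$ that uses $2p\le r$ copies of $z$. By (7), $\det(I-M\Delta)=(1-z^2)^p(1-\delta_1\delta_2)$. Thus $\mu(M)=1$.

For $N=2$, take $\Delta_0=tP_3$ and $\Delta_1=\Delta_2=tP_1$. Then $g(\Delta_0)=\mathrm{diag}(\theta^p,\theta^{-p})$, and the second factor of (7) is

$$
\det\big(I-t^2g(\Delta_0)P_1g(\Delta_0)^{-1}P_1\big)=\det\big(I-t^2g(\Delta_0)^2\big).
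$$

It vanishes when $t\theta^p=1$. Since $\theta\ge e^{2t}$, the value $t=(\log r)/r$ gives $t\theta^p\ge r^{-1/r}\log r\ge1$ for $r\ge5$. Singularity therefore occurs at some $t\le(\log r)/r$, and $\nu(M)\ge r/\log r$. ∎

We can now state the classification. Let $F$ count the blocks with $r_i=1$. Let $S$ count those with $r_i\ge2$ and $k_i=1$. Let $R$ count those with $r_i\ge2$ and $k_i\ge2$.

**Theorem 3.3.** *Let $\mathbf\Delta$ be any complex block structure.*

*(a) For $q\ge2$, $\gamma_q(\mathbf\Delta)=1$ if and only if $R=0$ and $2S+F\le3$.*

*(b) For $q\ge3$, $\gamma_q(\mathbf\Delta)<\infty$ if and only if there is at most one repeated block, and this block, if present, has $k_i=1$ or $r_i=2$.*

*If the condition in (b) holds, then $\gamma(\mathbf\Delta)$ is bounded by a constant that depends only on $r_1,\dots,r_n$. If it fails, some matrix of rank at most three has $\mu(M)=0<\nu(M)$.*

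*Proof.* (a) Sufficiency is the classical theorem that $\nu=\mu$ when $R=0$ and $2S+F\le3$ [2, Sec. 9]. For necessity, there are four cases. In the first three, realize the pencil below, and then substitute for each variable its own coefficient matrix.

| Case | Pencil | Location of the variables | $\mu$ | Lower bound on $\nu$ |
|---|---|---|---|---|
| $R\ge1$ | $z_1E_{12}+z_2E_{21}$ | one repeated full-block | $1/\sqrt2$ | $1$ |
| $S\ge2$ | $z_1P_1+z_2P_3$ | two repeated scalars | $\sqrt2$ | $2$ |
| $S\ge1$, $F\ge2$ | $z_1P_3+z_2E_{12}+z_3E_{21}$ | three blocks, the first repeated | $\sqrt2$ | $2$ |

The squared eigenvalues of these pencils are $z_1z_2$, $z_1^2+z_2^2$ and $z_1^2+z_2z_3$, which give the values of $\mu$. In each case, the eigenvector $e_1\otimes e_1+e_2\otimes e_2$ gives the bound on $\nu$.

The remaining case is $F\ge4$. The Morton–Doyle example is a rank-two matrix with $\mu<\nu$ for four non-repeated scalars; see [2, Sec. 9.3] or [4, Counterexample 2]. Its pencil $\Phi$ has four rank-one coefficients. Lemma 2.3 transfers it to $\mathbf\Delta$ with every $\mu_N$ unchanged.

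(b) If the condition holds, one of Lemmas 3.3–3.5 applies, except for a single repeated scalar, which is covered by (a). If it fails, there are two repeated blocks, or there is a block with $r_i\ge3$ and $k_i\ge2$. In both cases, Lemma 2.3 realizes (5). The proof of Theorem 3.1(b) and Remark 3.1 give $\mu(M)=0<\nu(M)$. ∎

## 4. Results for Parallel Shear Flows

The flow model in [9] has one full-block repeated three times. By Theorem 3.1, this structure alone gives no guarantee on $\nu$. In this section, we obtain a guarantee from the equations of motion, using the change of variables introduced by Squire [17].

### 4.1 Example

Consider a streamwise base or mean flow $U(y)$ with constant viscosity, as in [9, 18]. Let $\kappa=(\kappa_x^2+\kappa_z^2)^{1/2}>0$, and let $\partial_y$ be the differentiation matrix on $N_y$ collocation points. The linearized equations are

$$
\begin{aligned}
Lu+U'v+\mathrm i\kappa_xp&=f_x,&\qquad Lv+\partial_yp&=f_y,\\
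Lw+\mathrm i\kappa_zp&=f_z,&\mathrm i\kappa_xu+\partial_yv+\mathrm i\kappa_zw&=0,
\end{aligned}\tag{11}
$$

where $L=\mathrm i\omega+\mathrm i\kappa_xU-Re^{-1}(\partial_y^2-\kappa^2)$. At the walls, the momentum equations are replaced by $u=v=w=0$. We assume that this linear system is nonsingular.

Let $\nabla=[\mathrm i\kappa_xI;\ \partial_y;\ \mathrm i\kappa_zI]$. The frequency response $H(Re,\omega,\kappa_x,\kappa_z)$ maps $(f_x,f_y,f_z)$ to $(\nabla u,\nabla v,\nabla w)$. The uncertainty is $I_3\otimes\Delta_1$ with $\Delta_1\in\mathbb C^{N_y\times3N_y}$. Padding each input channel of $H$ with zero columns makes the block square and changes neither $\mu$ nor $\nu$.

Define $u_\parallel=(\kappa_xu+\kappa_zw)/\kappa$ and $u_\perp=(\kappa_zu-\kappa_xw)/\kappa$, and define $f_\parallel,f_\perp$ in the same way. Then (11) becomes

$$
Lu_\parallel+\frac{\kappa_x}\kappa U'v+\mathrm i\kappa p=f_\parallel,\qquad Lv+\partial_yp=f_y,\qquad\mathrm i\kappa u_\parallel+\partial_yv=0,\tag{12}
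$$

$$
Lu_\perp+\frac{\kappa_z}\kappa U'v=f_\perp.\tag{13}
$$

The Orr–Sommerfeld response $H_{\mathrm{OS}}$ maps $(f_\parallel,f_y)$ to $(\nabla u_\parallel,\nabla v)$ through (12). We give it the structure $I_2\otimes\Delta_1$. The Squire response $H_{\mathrm{SQ}}$ maps $f_\perp$ to $\nabla u_\perp$ through (13) with $v=0$.

**Theorem 4.1.** *For every profile $U$, and all parameters with $\kappa>0$ for which (11) is nonsingular,*

$$
\mu(H)=\max\{\mu(H_{\mathrm{OS}}),\|H_{\mathrm{SQ}}\|\},\qquad\mu(H)\le\nu(H)\le\sqrt3\,\mu(H).
$$

*If $\kappa_x>0$ and $\tau=\kappa_x/\kappa$, then, with $U$ held fixed,*

$$
\mu\big(H(Re,\omega,\kappa_x,\kappa_z)\big)=\tau^{-1}\mu\big(H(\tau Re,\omega/\tau,\kappa,0)\big).\tag{14}
$$

*Proof.* Let $Q$ be the orthogonal $3\times3$ matrix that takes $(u,v,w)$ to $(u_\parallel,v,u_\perp)$. Then $Q\otimes I$ is a scaling. The system (12)–(13) is nonsingular and block triangular, so

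$$
(Q\otimes I)H(Q^{\mathrm T}\otimes I)=\begin{bmatrix}H_{\mathrm{OS}}&0\\H_{\mathrm{LU}}&H_{\mathrm{SQ}}\end{bmatrix}
$$

for some $H_{\mathrm{LU}}$. It follows that

$$
\det\big(I-H(I_3\otimes\Delta_1)\big)=\det\big(I-H_{\mathrm{OS}}(I_2\otimes\Delta_1)\big)\det(I-H_{\mathrm{SQ}}\Delta_1),
$$

which gives the formula for $\mu(H)$.

Next, apply the scaling $\mathrm{diag}(D_1,\varepsilon)\otimes I$, with $D_1\in\mathbb C^{2\times2}$ invertible, and let $\varepsilon\to0$. The off-diagonal block tends to zero. Taking the infimum over $D_1$ and using Theorem 3.1 gives

$$
\nu(H)\le\max\{\nu(H_{\mathrm{OS}}),\|H_{\mathrm{SQ}}\|\}\le\sqrt3\,\mu(H).\tag{15}
$$

Finally, $L(Re,\omega,\kappa_x,\kappa_z)=\tau L(\tau Re,\omega/\tau,\kappa,0)$. After rescaling the pressure, the velocity responses in both diagonal blocks are $\tau^{-1}$ times those at the new parameters. The two gradient operators differ by a unitary factor on the left, which can be absorbed into $\Delta_1$. This proves (14). ∎

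### 4.2 Discussion

Theorem 4.1 concerns the full response $H$. It places the SSV in the interval $[\nu(H)/\sqrt3,\ \nu(H)]$ before any lower-bound iteration is run. By (15), the upper bound is exact whenever $\|H_{\mathrm{SQ}}\|\ge\nu(H_{\mathrm{OS}})$. We do not claim that a flow attains the factor $\sqrt3$.

The block $H_{\mathrm{LU}}$ comes from the lift-up term in (13). Theorem 4.1 shows that it makes no contribution to the repeated-block SSV, however large it is. By (14), the SSV of an oblique wave is determined by a two-dimensional problem at a lower Reynolds number.

This has two consequences for computation. First, a rank-one truncation of $H$ generally depends on $H_{\mathrm{LU}}$, although $\mu(H)$ does not. Second, the scalings that remove $H_{\mathrm{LU}}$ become singular, so (15) does not cover a bound computed with a capped condition number, as in [8]. Working with $H_{\mathrm{OS}}$ and $H_{\mathrm{SQ}}$ separately removes $H_{\mathrm{LU}}$ from the computation.

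## 5. Conclusion

This work classifies the complex block structures for which the D-scale upper bound is exact, has a finite gap, or has an infinite gap, at every bound on the rank. For one full-block of size at least three repeated twice, the gap is exactly $\sqrt3$. The same factor bounds the gap for the parallel flow model (11).

Some finite constants remain undetermined. For a $2\times2$ block repeated twice, our results place the gap in $[\sqrt2,\sqrt3]$. The constant in Lemma 3.4 comes from compactness and is not explicit. The best universal constant at rank two lies in $[2,2\sqrt3]$. We conjecture that it equals $2$.
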